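# A Sharp Trade-off between Communication and Overshoot in Distributed Predictive Control of Linear Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider networks of $N$ linear subsystems, with bounded degree, local dimension and coefficients, that a centralized controller can stabilize in the maximum norm with constants independent of $N$. We ask how large the worst state or input must become when information travels only $r$ hops per sampling period. For every $r$ above a constant, a predictive controller with a $p$-norm cost and local gradient iterations gives exponential stability with overshoot $O(N^{C/r})$ on every such network. On every bounded-degree expander there is a plant of this kind for which all controllers have overshoot $\Omega(N^{c/r})$, even nonlinear ones designed with knowledge of the whole plant. For a family of networks, a size-independent number of hops gives size-independent overshoot for all such plants if and only if the family is uniformly locally amenable (property A). This includes trees and planar networks, whose neighborhoods may grow exponentially.**

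***Index Terms*— Distributed model predictive control, networks, scalability, fundamental limitations.**

## I. Introduction

Distributed model predictive control (DMPC) is meant for plants that are too large for a central solver. Its iterations must fit in one sampling period, so a scalable scheme should need a number of communication rounds that does not grow with the number $N$ of subsystems. Since constraints are imposed on each subsystem, it must also keep the largest state and input bounded independently of $N$.

Accelerated dual methods reduce the number of rounds [1], [2]. Maffei, Iannelli, Glielmo and Borrelli [1] use locally computed Hessian blocks and report almost equal iteration counts for $N=50$ and $N=100$. Their bounds concern a single optimization problem and sum the error over the network. Closed-loop stability is available even with bounded communication delays [3]. However, a Euclidean stability estimate with uniform constants still allows one subsystem to overshoot by a factor $\sqrt N$. Excluding such growth is the subject of string stability and scalable input-to-state stability [4], [5].

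Another line of work shows that optimal decisions are nearly local. This holds for spatially invariant systems [6] and for well-conditioned graph-structured programs [7], [8]. Truncated linear-quadratic controllers are near-optimal when neighborhoods grow subexponentially [9], and size-independent resource bounds are known under polynomial growth [10]. System level synthesis imposes locality as a design constraint, which then has to be feasible [11]. These are sufficient conditions. They do not determine on which networks a centralized controller can be replaced by a distributed one, or what is lost otherwise.

In this paper we address both questions for linear plants with bounded local data that are centrally stabilizable in the maximum norm, uniformly in $N$. Let information travel $r$ hops per sample.

1. For $r$ above a constant, overshoot $O(N^{C/r})$ is attained on every network, using only local model data (Theorem 1).
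2. The centralized overshoot bound is recovered within any tolerance once $r$ reaches a graph parameter $R_h$, where $h$ depends only on the tolerance, the degree and the plant constants (Theorem 2).
3. For every $h\in(0,1]$, every network carries a plant, with constants depending only on $h$ and the degree, on which all controllers have overshoot $\Omega(e^{cR_h/r})$ (Theorem 3).

The first and third results match on expanders, up to the constant in the exponent. The second and third characterize the families of networks on which control is scalable.

To our knowledge, the closest trade-off is the $N^{O(1/r)}$ approximation of covering and packing programs in $r$ rounds [12]. That result concerns static problems with nonnegative data, and the lower bounds in [12] use the nodes' ignorance of the graph. Here the coefficients have arbitrary signs, the plant evolves while the nodes communicate, and only the state is unknown.

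Several tools are borrowed. Our iteration is a Landweber iteration in $\ell_p$ [13], related to the maximum-norm descent of [14]. Passing between norms by signed powers follows Matoušek [15]. Averaging solutions over clusters appears in [12]. Lemma 2 is a form of a result in [16], [17], and Lemma 3 adapts an idea of Kun [18]. We prove both in the form that we need.

## II. Problem setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N$ nodes and degrees at most $d$, where $d\ge2$. Distances and diameters refer to $\mathcal G$ unless stated otherwise. The set $\mathcal N_i^s$ of nodes within distance $s$ of $i$ has at most $(d+1)^s$ elements. The plant is

$$x_i(t+1)=\sum_{j\in\mathcal N_i^1}\big(A_{ij}x_j(t)+B_{ij}u_j(t)\big),\tag{1}$$

with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$, where zero dimensions are allowed. In stacked form, $x(t+1)=Ax(t)+Bu(t)$. All norms are taken over scalar components.

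*Assumption 1 (plants of class $K$):* The dimensions $n_i,m_i$ and the absolute values of the entries of $A,B$ are at most the integer $K$. There are a horizon $T\le K$ and a number $M\in[1,K]$ such that, from every $x(0)$, some input sequence gives

$$\begin{aligned}\max\{\|x(t)\|_\infty,\|u(t)\|_\infty\}&\le M\|x(0)\|_\infty,\quad 0\le t<T,\\ \|x(T)\|_\infty&\le\tfrac18\|x(0)\|_\infty.\end{aligned}\tag{2}$$

The sequence may depend on the whole initial state. Thus (2) holds whenever some centralized controller makes states and inputs decay exponentially in the maximum norm with uniform constants.

### A. Controllers with limited communication

For an integer $r\ge1$, an *$r$-hop controller* chooses $u_i(t)$ as a function of $t$ and of the states

$$x_j(s),\qquad 0\le s\le t,\quad \operatorname{dist}(i,j)\le r(t-s+1).$$

These functions are arbitrary and may be designed offline from $\mathcal G$, $A$ and $B$. The definition covers any DMPC protocol, synchronous or asynchronous, in which information crosses at most $r$ links per sample.

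The *overshoot* of a controller is

$$\Gamma=\sup_{\|x(0)\|_\infty\le1}\ \sup_{t\ge0}\ \max\{\|x(t)\|_\infty,\|u(t)\|_\infty\}.$$

We write $\Gamma_K(\mathcal G,r)$ for the supremum, over plants of class $K$, of the infimum of $\Gamma$ over $r$-hop controllers.

Overshoot determines the admissible region under the box constraints $\|x\|_\infty,\|u\|_\infty\le1$. By rescaling, some $r$-hop controller respects them from all $\|x(0)\|_\infty\le\varrho$ if and only if some $r$-hop controller has $\Gamma\le1/\varrho$.

### B. Expansion radius

For $S\subseteq W\subseteq\mathcal V$, let $\partial_W(S)$ be the number of edges between $S$ and $W\setminus S$. For $h\in(0,1]$, the *expansion radius* $R_h(\mathcal G)$ is the least integer $R\ge0$ such that every nonempty $W\subseteq\mathcal V$ contains a nonempty $S$ with

$$\operatorname{diam}S\le R,\qquad \partial_W(S)\le h|S|.\tag{3}$$

If a ball of the graph induced on $W$ violates the second inequality, the next ball is larger by a factor of at least $1+h/d$. Hence $R_h\le2\ln N/\ln(1+h/d)$.

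We call $\mathcal G$ an *$h$-expander* if $\partial_{\mathcal V}(S)>h|S|$ whenever $0<|S|\le N/2$. In that case (3) with $W=\mathcal V$ forces $|S|>N/2$, so

$$R_h(\mathcal G)\ge \frac{\ln(N/2)}{\ln(d+1)}.\tag{4}$$

## III. Distributed $p$-norm predictive controller

Given the current state $x$ and a plan $U=(u(0),\dots,u(T-1))$, define

$$z=\begin{bmatrix}x(T)\\ U/(8K)\end{bmatrix}=Fx+HU,$$

where $x(T)$ is predicted by (1). The matrices $F$ and $H$ couple only nodes within distance $T$. So there is an integer $D=D(d,K)\ge1$ that bounds both the number of nonzero entries and the sum of absolute values in each of their rows and columns. By Schur's test, their induced $p$-norms, and those of their transposes, are at most $D$ for every $p\in[1,\infty]$.

The controller approximately minimizes $\|z\|_p^p$, with $p$ proportional to the communication budget. Let $q=p/(p-1)$, and write $y^{\langle a\rangle}=\operatorname{sign}(y)|y|^a$ componentwise. The iteration is

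$$g=H^\top z^{\langle p-1\rangle},\qquad U\leftarrow U-\frac{\alpha}{p}\,g^{\langle q-1\rangle}.\tag{5}$$

It is homogeneous of degree one in $(x,U)$, so no network-wide norm has to be computed. The parameters are

$$\gamma=\frac1{32K},\quad \alpha=\frac{\gamma^2}{D^4},\quad \beta=\alpha\gamma^2,\quad \nu=\Big\lceil\frac{2\ln(2D)}{\beta}\Big\rceil,\quad p=\Big\lfloor\frac{r}{2K\nu}\Big\rfloor .$$

**Algorithm 1:** node $i$ at times $0,T,2T,\dots$

*Data:* the measured $x_i$, the blocks of $A,B$ that involve node $i$, and $U_i=0$.

Repeat $\nu p$ times:

1) simulate (1) under $U$ with the neighbors, obtaining $x_i(T)$;
2) starting from $\lambda(T)=x(T)^{\langle p-1\rangle}$, compute with the neighbors, for $s=T-1,\dots,0$, the $i$-th blocks of
$$\lambda(s)=A^\top\lambda(s+1),\qquad g(s)=B^\top\lambda(s+1)+(8K)^{-p}u(s)^{\langle p-1\rangle};$$
3) update $U_i$ according to (5).

Apply $U_i$ during the next $T$ samples.

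An iteration takes $2T$ exchanges, so the total is $2T\nu p\le r$. Each message contains $O(K)$ numbers. The nodes can label messages with local counters and wait for their neighbors, so only the sampling instants must be common.

### A. Convergence analysis

Assumption 1 concerns only the maximum norm. We first use sparsity to transfer it to all large $p$, with a threshold independent of $N$.

***Lemma 1:*** There is $p_0=p_0(d,K)\ge6$ such that, for $p\ge p_0$ and all $x,U$,

$$\|z\|_p>\tfrac13\|x\|_p\quad\Longrightarrow\quad\|g\|_q\ge\gamma\|z\|_p^{p-1}.$$

*Proof:* Given a vector $y$, take $\bar x=\operatorname{sign}(F^\top y)$. By (2), there is $\bar U$ with $\|\bar U\|_\infty\le K$ and $\|F\bar x+H\bar U\|_\infty\le1/8$. Therefore

$$\|F^\top y\|_1=\langle y,F\bar x+H\bar U\rangle-\langle H^\top y,\bar U\rangle\le\tfrac18\|y\|_1+K\|H^\top y\|_1.\tag{6}$$

Let $\omega(q)$ be the maximum of $|w^\top s^{\langle q\rangle}-(w^\top s)^{\langle q\rangle}|$ over $w\in[-D,D]^D$ and $s\in[-1,1]^D$. As $q\downarrow1$, signed powers converge to the identity uniformly on bounded sets, so $\omega(q)\to0$.

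Let $Z$ be $F^\top$ or $H^\top$. By homogeneity, a row of $Z$ with support $I$ contributes at most $\omega(q)\sum_{j\in I}|y_j|^q$ to the left side of (7) below. Each index lies in at most $D$ such supports, so

$$\|Zy^{\langle q\rangle}-(Zy)^{\langle q\rangle}\|_1\le D\,\omega(q)\|y\|_q^q.\tag{7}$$

Choose $p_0\ge6$ so that $(K+1)D\omega(q)\le1/32$ for all $p\ge p_0$.

Now scale $(x,U)$ so that $\|z\|_p=1$. Then $\|x\|_p<3$ and $\|U\|_p\le8K$. Put $y=z^{\langle p-1\rangle}$, so that $\|y\|_q=\langle y,z\rangle=1$ and $g=H^\top y$. Suppose that $\|g\|_q<\gamma$. Applying (6) to $y^{\langle q\rangle}$ and using (7) twice gives

$$\|F^\top y\|_q^q\le\tfrac18+K\|g\|_q^q+\tfrac1{32}\le\tfrac3{16}.$$

Since $q\le6/5$ and $3/16<4^{-6/5}$, we get $\|F^\top y\|_q\le1/4$. Hölder's inequality then gives the contradiction

$$1=\langle F^\top y,x\rangle+\langle g,U\rangle<\tfrac34+8K\gamma=1.\qquad\blacksquare$$

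***Theorem 1:*** There are $r_0$ and $C$, depending only on $d$ and $K$, with the following property. For every plant of class $K$ and every $r\ge r_0$, Algorithm 1 is an $r$-hop controller and

$$\max\{\|x(t)\|_\infty,\|u(t)\|_\infty\}\le C\,N^{C/r}\,2^{-\lfloor t/T\rfloor}\|x(0)\|_\infty .$$

*Proof:* Take $r_0=2K\nu p_0$, so that $p\ge p_0$ and $1/p\le4K\nu/r$. Consider one iteration. If $z=0$, nothing changes. Otherwise scale so that $\|z\|_p=1$. The increment of $z$ is $\Delta=-(\alpha/p)Hg^{\langle q-1\rangle}$. Since $\|g\|_q\le D$ and $\|g^{\langle q-1\rangle}\|_p=\|g\|_q^{q-1}$, we have

$$\|\Delta\|_p\le\frac{\alpha D^2}{p},\qquad \langle z^{\langle p-1\rangle},\Delta\rangle=-\frac\alpha p\|g\|_q^q .$$

For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ [19, Ch. 5]. Together with $\alpha^2D^4=\beta$, this gives

$$\|z+\Delta\|_p^2\le1+2\langle z^{\langle p-1\rangle},\Delta\rangle+(p-1)\|\Delta\|_p^2\le1-\frac{2\alpha}{p}\|g\|_q^q+\frac\beta p .$$

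If $\|z\|_p>\|x\|_p/3$, Lemma 1 gives $\|g\|_q^q\ge\gamma^2$, so the iteration multiplies $\|z\|_p^2$ by at most $1-\beta/p$. In every case it multiplies $\|z\|_p$ by at most $3/2$. Hence the inequality $\|z\|_p\le\|x\|_p/2$ persists once it holds.

Initially $\|z\|_p\le D\|x\|_p$, and $De^{-\beta\nu/2}\le1/2$. The inequality therefore holds after $\nu p$ iterations, which means that

$$\|x(T)\|_p\le\tfrac12\|x\|_p,\qquad\|U\|_p\le4K\|x\|_p.\tag{8}$$

In closed loop we obtain

$$\|x(kT)\|_p\le2^{-k}(KN)^{1/p}\|x(0)\|_\infty .$$

By (1) and (8), the states and inputs at times $kT,\dots,kT+T-1$ are bounded by $\|x(kT)\|_p$ times a constant depending on $d,K$. The bound on $1/p$ completes the proof. ■

***Corollary 1:*** If, in addition, $K\max_i|\mathcal N_i^{r+T}|\le(3/2)^p$, then Algorithm 1 gives

$$\max\{\|x(t)\|_\infty,\|u(t)\|_\infty\}\le C'(3/4)^{\lfloor t/T\rfloor}\|x(0)\|_\infty,$$

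with $C'=C'(d,K)$. On a family of uniformly subexponential growth, this condition holds for some $r$ independent of $N$.

*Proof:* Setting $x$ to zero outside $\mathcal N_i^{r+T}$ changes neither $U_i$ nor $x_i(T)$. The truncated state has $p$-norm at most $\frac32\|x\|_\infty$. Applying (8) to it for each $i$ gives $\|x(T)\|_\infty\le\frac34\|x\|_\infty$ and $\|U\|_\infty\le6K\|x\|_\infty$. The last claim follows from $p\ge r/(4K\nu)$. ■

## IV. Recovering the centralized overshoot

Slow growth is not necessary for bounded overshoot. A second controller, which uses offline design and larger messages, needs only a small expansion radius.

***Lemma 2:*** For every $\varepsilon\in(0,1]$ there is $h=h(d,\varepsilon)$ such that $\mathcal V$ has a random partition into sets of diameter at most $R_h(\mathcal G)$ that cuts each edge with probability at most $\varepsilon$.

*Proof:* By the minimax theorem and continuity, it suffices to consider positive edge weights $w_e$ of sum one and to find one such partition that cuts weight at most $\varepsilon$. Put

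$$m=\lceil3/\varepsilon\rceil,\qquad Q=6d/\varepsilon,\qquad h=\varepsilon/(6Q^m).$$

Give edge $e$ the level $\lfloor\log_Qw_e\rfloor$. Delete the edges whose levels lie in the lightest residue class modulo $m$, losing weight at most $\varepsilon/3$. The remaining levels form bands of $m-1$ consecutive integers. Weights differ by a factor of at most $Q^m$ within a band, and by more than $Q$ between bands.

Next, delete simultaneously every edge that touches an edge of a higher band. An edge touches at most $2d$ others, so this loses weight at most $2d/Q=\varepsilon/3$. The edges of each remaining connected component now lie in one band.

Consider a component with node set $W$ and edge set $\mathcal E_W\ne\emptyset$. Repeatedly remove from $W$ a set given by (3) for the nodes still present. This partitions $W$ into sets of diameter at most $R_h$ and cuts at most $h|W|\le2h|\mathcal E_W|$ edges. The cut edges of $\mathcal E_W$ carry at most a fraction $2hQ^m=\varepsilon/3$ of its weight. Make isolated nodes singletons and add the three losses. ■

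***Theorem 2:*** For every $\delta>0$ there is $h=h(d,K,\delta)$ such that, if $r\ge R_h(\mathcal G)$, every plant of class $K$ has an $r$-hop controller with

$$\max\{\|x(t)\|_\infty,\|u(t)\|_\infty\}\le(M+\delta)\,2^{-\lfloor t/T\rfloor}\|x(0)\|_\infty .$$

*Proof:* There is $C_1=C_1(d,K)\ge1$ such that every plan with $\|U\|_\infty\le K\|x\|_\infty$ gives $\|x(t)\|_\infty\le C_1\|x\|_\infty$ for $t\le T$. Apply Lemma 2 with

$$\varepsilon=\frac{\min\{\delta,3/8\}}{C_1(d+1)^K}.$$

For a set $S$, let $x^S$ agree with $x$ on $S$ and vanish elsewhere. Let $U^S$ be the plan of least Euclidean norm that satisfies (2) from $x^S$. Every $T$ samples, node $j$ computes and then applies

$$U_j=\mathbb E\big[U_j^{S(j)}\big],$$

where $S(j)$ is its set in the random partition. This is a deterministic finite average and uses only states within distance $R_h$ of $j$. It satisfies $\|U\|_\infty\le M\|x\|_\infty$.

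Fix a partition and consider the plan $(U_j^{S(j)})_j$. If $\mathcal N_i^T$ lies in one set $S$, then up to time $T$ the trajectory of node $i$ equals the one produced by $(x^S,U^S)$. It therefore obeys the bounds in (2). Otherwise an edge of a fixed spanning tree of $\mathcal N_i^T$ is cut. This has probability at most $\varepsilon(d+1)^K$, and in that case we use the bound $C_1\|x\|_\infty$.

By linearity, the actual trajectory is the average of these trajectories. Thus $\|x(t)\|_\infty\le(M+\delta)\|x\|_\infty$ for $t<T$, and $\|x(T)\|_\infty\le\frac12\|x\|_\infty$. Iterating proves the claim. ■

## V. A lower bound for all controllers

We now build an unstable plant that is easy to control with global information but obeys a conservation law under local control. It is placed on an auxiliary graph that is locally a tree. Since the controller can use every link of $\mathcal G$, we must also exclude shortcuts through $\mathcal G$. A *trail* is a walk without repeated edges.

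***Lemma 3:*** For every $h\in(0,1]$ there is an integer $L=L(d,h)\ge1$ with the following property. If $m=\lfloor R_h(\mathcal G)/(2L)\rfloor\ge1$, there is a nonempty graph $\mathcal G'=(\mathcal V',\mathcal E')$ with $\mathcal V'\subseteq\mathcal V$ such that:

(a) all its degrees lie between $200$ and $6401$;

(b) the ends of each edge are within distance $L$ in $\mathcal G$;

(c) the ends of each trail with $k\le m$ edges are at distance at least $k$ in $\mathcal G$.

In particular, $\mathcal G'$ has no cycle of length at most $m$.

*Proof:* Put $\rho=(1-h^2/(4d^2))^{1/2}$ and choose $L$ with $800(d+1)\rho^L\le1/2$. Write $R=R_h(\mathcal G)$. By minimality of $R$, there is a nonempty $W$ such that $\partial_W(S)>h|S|$ for every nonempty $S\subseteq W$ of diameter less than $R$.

Let $\mathcal L$ be the Laplacian of the graph induced on $W$, and let $P=I-\mathcal L/(2d)$. The matrix $P$ is symmetric and stochastic, with $0\preceq P\preceq I$. Suppose that the support of $f\in\mathbb R^W$ has diameter less than $R$. Integrating over the level sets of $f^2$ and applying the Cauchy–Schwarz inequality gives

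$$h\|f\|_2^2\le\sum_{\{v,w\}\in\mathcal E,\ v,w\in W}|f_v^2-f_w^2|\le\sqrt{2d\,f^\top\mathcal Lf}\;\|f\|_2 .$$

Hence $\|Pf\|_2^2\le f^\top Pf\le\rho^2\|f\|_2^2$. A column of $P^s$ has support of diameter at most $2s$. By induction its Euclidean norm is at most $\rho^s$ for $s\le R/2$, so

$$(P^s)_{vw}\le\rho^s\qquad\text{for } s\le R/2.\tag{9}$$

Join each pair of distinct nodes $v,w\in W$ independently with probability $800(P^L)_{vw}\le1/2$. Every expected degree lies between $799$ and $800$, so the expected number of edges is at least $399|W|$.

Call an edge *crowded* if one of its ends meets more than $6400$ other edges. By independence and Markov's inequality, a present edge is crowded with probability at most $1/4$. The expected number of uncrowded edges is therefore at least $299|W|$.

By (9), the expected number of trails that violate (c) is at most

$$\sum_{k=1}^m\ \sum_{\substack{v,w\in W\\ \operatorname{dist}(v,w)<k}}800^k(P^{Lk})_{vw}\le|W|\sum_{k\ge1}\big(800(d+1)\rho^L\big)^k\le|W|.$$

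Delete all crowded edges and one edge from each violating trail. For some outcome, at least $298|W|$ edges remain, and all degrees are at most $6401$. Finally, remove nodes of degree below $200$ one at a time. This deletes fewer than $200|W|$ edges, so a nonempty graph with (a)–(c) remains. ■

***Theorem 3:*** For every $h\in(0,1]$ there are $K_0$ and $L$, depending only on $d$ and $h$, such that every $\mathcal G$ carries a plant of class $K_0$ on which, for every $r\ge1$, every $r$-hop controller has

$$\Gamma\ge\tfrac14\,2^{R_h(\mathcal G)/(8Lr)} .$$

*Proof:* Take $L$ from Lemma 3. If $R_h<2L$, the bound is below one and scalar subsystems with $x(t+1)=0$ suffice. Otherwise let $\mathcal G'$ and $m$ be as in that lemma.

*Step 1: the input matrix.* Every graph of maximum degree $\Delta\ge2$ has edge signs for which all eigenvalues of the signed adjacency matrix are at most $2\sqrt{\Delta-1}$ [20]. Choose such signs $\sigma_e\in\{\pm1\}$ on $\mathcal G'$, where this bound is at most $160$. Orient each edge $e=(v,w)$ and define $J\in\mathbb R^{\mathcal V'\times\mathcal E'}$ by

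$$(J^\top y)_e=y_v-\sigma_ey_w .$$

The matrix $JJ^\top$ is the degree matrix minus the signed adjacency matrix, so $JJ^\top\succeq40I$. For $y$ with entries in $\{0,\pm1\}$, it follows that

$$\|J^\top y\|_1\ge\tfrac12\|J^\top y\|_2^2\ge\|y\|_1 .$$

A general $y$ equals $\int_0^\infty y^{(s)}ds$, where $y_v^{(s)}=\operatorname{sign}(y_v)\mathbf 1\{|y_v|>s\}$. This thresholding is odd and nondecreasing, so $(J^\top y^{(s)})_e$ never changes sign as $s$ varies. Integration gives $\|J^\top y\|_1\ge\|y\|_1$ for all $y$. Comparing support functions,

$$[-1,1]^{\mathcal V'}\subseteq J\,[-1,1]^{\mathcal E'}.\tag{10}$$

*Step 2: the plant.* Place a scalar state $\xi_v$ at each $v\in\mathcal V'$ and a scalar input $u_e$ at one end of each $e\in\mathcal E'$. Let

$$\xi(t+1)=2\xi(t)+Ju(t-L).\tag{11}$$

To put this in the form (1), carry $u_e$ to each end of $e$ through a chain of $L$ delay states. By (b), these can be placed along a path of $\mathcal G$, with consecutive states at equal or adjacent nodes. A node then holds at most $1+12802L(d+1)^L$ states and $6401$ inputs.

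Suppose that the full initial state has maximum norm one. The free response is bounded by $M=6402\cdot2^{L+1}$ up to time $T=L+1$. By (10), an input with $\|u(0)\|_\infty\le M$ cancels the free response $\xi(T)$. With zero inputs afterwards, the full state vanishes at time $T$ and (2) holds. The plant is therefore of class $K_0$ for some $K_0=K_0(d,h)$.

*Step 3: test states.* Let $\ell=\lfloor(m-1)/2\rfloor$. For $v\in\mathcal V'$, define $\zeta^v\in\{0,\pm1\}^{\mathcal V'}$ as follows. If $j$ is within distance $\ell$ of $v$ in $\mathcal G'$, then $\zeta_j^v$ is the product of the signs along the unique shortest path from $v$ to $j$. Otherwise $\zeta_j^v=0$. In particular, $\zeta_v^v=1$.

For an edge $e=(v,w)$, we claim that

$$\zeta_j^v=\sigma_e\zeta_j^w\quad\text{whenever }\min\{\operatorname{dist}(j,v),\operatorname{dist}(j,w)\}<\ell.\tag{12}$$

There are three cases, according to the distances in $\mathcal G'$.

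- If $j$ is within $\ell$ of both ends, the two shortest paths and $e$ form a closed walk of length at most $2\ell+1\le m$. Its edges form a tree, so each is traversed an even number of times. The product of the signs is one, which gives the equality.
- If $j$ is within $\ell$ of neither end, both sides vanish.
- Otherwise the two distances are $\ell$ and $\ell+1$. By (c), both distances in $\mathcal G$ are at least $\ell$, so (12) does not concern $j$.

*Step 4: the conservation law.* Under any $r$-hop controller, $x_i(s)$ depends only on initial states within distance $(r+1)s$ of $i$, and $u_i(s)$ only on those within distance $(r+1)s+r$. This follows by induction from (1) and the definition of the controller.

Set $t=\lfloor\ell/(r+1)\rfloor$. Start with $\xi(0)=\zeta$ and zero delay states. Then

$$\xi(t;\zeta)=2^t\zeta+Ja(\zeta),$$

where $a_e$ is a linear combination of the inputs $u_e(s)$ with $s<t$. Thus $a_e$ depends only on entries of $\zeta$ at distance less than $\ell$ from the node holding $u_e$. The same is true of its odd part $\varphi_e(\zeta)=\frac12(a_e(\zeta)-a_e(-\zeta))$. By oddness and (12), for $e=(v,w)$,

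$$J_{ve}\varphi_e(\zeta^v)+J_{we}\varphi_e(\zeta^w)=\varphi_e(\zeta^v)-\varphi_e(\sigma_e\zeta^w)=0 .$$

All control terms therefore cancel in the following average:

$$\frac1{|\mathcal V'|}\sum_{v\in\mathcal V'}\frac{\xi_v(t;\zeta^v)-\xi_v(t;-\zeta^v)}2=2^t.\tag{13}$$

So one of the initial states $\pm\zeta^v$ gives $\|\xi(t)\|_\infty\ge2^t$. Finally, $\ell\ge R_h/(4L)-3/2$ and $r+1\le2r$ imply $t\ge R_h/(8Lr)-2$. ■

If the controller is randomized, (13) holds for each outcome of its randomness. The same bound then applies to the expected peak from some fixed initial state.

## VI. Consequences and examples

***Corollary 2:*** Fix $d$, $h\in(0,1]$ and $K\ge K_0(d,h)$. There are positive constants $c,C,r_0$ such that, for every $h$-expander of degree at most $d$ and every $r\ge r_0$,

$$c\,N^{c/r}\le\Gamma_K(\mathcal G,r)\le C\,N^{C/r}.$$

In particular, $\Theta(\log N)$ hops per sample are necessary and sufficient to keep $\Gamma_K$ bounded on these networks.

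*Proof:* Combine Theorems 1 and 3 with (4). ■

***Corollary 3:*** For a family of networks of degree at most $d$, the following are equivalent:

(i) for every $K$ there is $r$ with $\sup_{\mathcal G}\Gamma_K(\mathcal G,r)<\infty$;

(ii) $\sup_{\mathcal G}R_h(\mathcal G)<\infty$ for every $h\in(0,1]$.

When they hold, the controllers can be chosen exponentially stabilizing with constants independent of the network.

*Proof:* Theorem 2 shows that (ii) implies (i) and gives the last claim. If (ii) fails for some $h$, Theorem 3 contradicts (i) for $K=K_0(d,h)$. ■

Condition (ii) is the graph form of uniform local amenability, which is equivalent to Yu's property A [16].

### A. Example: radial and planar networks

Every planar graph of degree at most $d$ with node set $W$ can be split into connected pieces of size bounded in terms of $d,h$ by deleting at most $h|W|/2$ edges [21]. The boundaries of the pieces sum to at most $h|W|$, so one piece satisfies (3). Thus (ii) holds for trees and planar networks of bounded degree.

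On these networks, every plant of class $K$ can be controlled with overshoot $M+\delta$ using a number of hops that depends only on $d,K,\delta$. This includes complete binary trees, which violate the growth conditions in [9], [10].

### B. Example: saturated actuators on an expander

Consider (11) on a large expander, with $\|u\|_\infty\le1$ and no state constraint. The plant is well conditioned in the Euclidean sense, since $40I\preceq JJ^\top\preceq12802I$. A centralized controller brings every state with $\|x(0)\|_\infty\le1/M$ to zero in $L+1$ samples.

For an $r$-hop controller, apply the argument for (13) to the test states multiplied by $6402\cdot2^{-t}$. One of them leads to $|\xi_v(t)|\ge6402$. From then on, saturation and the degree bound give

$$|\xi_v(s+1)|-6401\ge2\big(|\xi_v(s)|-6401\big).$$

Hence every $r$-hop controller lets the plant diverge from some initial state of maximum norm $O(N^{-c/r})$.

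## VII. Conclusion

For linear networks with bounded local data that are uniformly centrally stabilizable in the maximum norm, the best worst-case overshoot with $r\ge r_0$ hops per sample is $N^{\Theta(1/r)}$, up to constant factors. A predictive controller whose cost exponent is proportional to $r$ attains it. Size-independent communication and overshoot are possible for all such plants exactly on uniformly locally amenable families.

The constants in the proofs are large and have not been optimized. On networks with $R_h$ much smaller than $\log N$, the overshoot for $r<R_h$ is bounded by Theorems 1 and 3, but its exact order is not determined here.

## References

[1] A. Maffei, L. Iannelli, L. Glielmo, and F. Borrelli, "Asynchronous cooperative method for distributed model predictive control," in *Proc. IEEE Conf. Decision and Control*, 2016.

[2] P. Giselsson, M. Doan, T. Keviczky, B. De Schutter, and A. Rantzer, "Accelerated gradient methods and dual decomposition in distributed model predictive control," *Automatica*, vol. 49, 2013.

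[3] M. Pierer von Esch, A. Völz, and K. Graichen, "Asynchronous sensitivity-based distributed NMPC," arXiv:2607.03412, 2026.

[4] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[5] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[6] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[7] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[8] R. Brown et al., "On local computation for optimization in multi-agent systems," arXiv:2002.12313, 2020.

[9] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

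[10] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[11] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[12] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: lower and upper bounds," *J. ACM*, vol. 63, 2016.

[13] F. Schöpfer, A. K. Louis, and T. Schuster, "Nonlinear iterative methods for linear ill-posed problems in Banach spaces," *Inverse Problems*, vol. 22, 2006.

[14] J. Sherman, "Nearly maximum flows in nearly linear time," in *Proc. IEEE Symp. Foundations of Computer Science*, 2013.

[15] J. Matoušek, "On embedding expanders into $\ell_p$ spaces," *Israel J. Math.*, vol. 102, 1997.

[16] G. Elek, "Uniform local amenability implies Property A," *Proc. Amer. Math. Soc.*, vol. 149, 2021.

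[17] M. Romero, M. Wrochna, and S. Živný, "Pliability and approximating Max-CSPs," *J. ACM*, vol. 70, 2023.

[18] G. Kun, "Expanders have a spanning Lipschitz subgraph with large girth," arXiv:1303.4982, 2013.

[19] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[20] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.

[21] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, vol. 9, 1980.
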